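# The Square-of-the-Margin Law: Optimal Poisoning Certificates for Wide (Graph) Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data poisoning can *any* learner certifiably withstand? We answer this question for bounded clean-label attacks on wide (graph) neural networks. Suppose that the labels have margin $\gamma$ under the neural tangent kernel, and that an adversary who knows the test node may perturb every node by $\delta$. For smooth activations and $\mathrm{poly}(1/\gamma)$ nodes, the best certified error achievable with $m$ labels is, up to constant factors,

$$\frac1{\gamma^2m}+\exp\!\Big(-\Theta\big(\gamma^4/\delta^2\big)\Big).$$

The optimal poisoning radius is therefore the *square* of the test-time radius $\gamma$. More labels do not change this: for linear activations, the critical feature budget with unlimited labels is $(1-O(\gamma))\gamma^2$. The optimal error is attained by cross-entropy training with a closed-form certificate, which covers feature poisoning, structure poisoning and backdoors at once. For ReLU graph networks, the optimal radius is $\gamma^3$ up to a logarithm. Finally, we locate the losses of the existing white-box approach. For linear activations, the hinge loss costs one factor of $\gamma$, and element-wise kernel bounds cost another.

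## 1 Introduction

A clean-label attack changes the training inputs slightly, keeps their labels, and aims to flip the prediction on a chosen test point (Shafahi et al., 2018). Gosch et al. (2025) showed that wide neural networks, including graph neural networks (GNNs), can be certified against such attacks. Their method, QPCert, replaces the network by a support vector machine (SVM) with the neural tangent kernel (NTK). It encloses each kernel entry in an interval and solves a mixed-integer linear program (MILP).

That work leaves three problems open. The certificate falls short of the best attack, its running time grows almost exponentially with the number of labels, and it gives no useful bounds for edge perturbations. Behind these lies a more basic question. When a certified radius is small, is the certificate loose, is the learner fragile, or can no method do better?

We answer this question in the minimax sense, over all graphs with a given NTK margin. Table 1 summarizes the answer for linear activations, where all three effects occur and each costs one power of the margin.

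*Table 1: Order of the largest feature budget that permits a small constant error on every graph of margin $\gamma$, for linear activations. The last three rows concern polynomially many labels, at least of order $\gamma^{-4}$, and hold up to a factor $\sqrt{\log(1/\gamma)}$.*

| Setting | Budget | Result |
|---|---|---|
| Test-time attack only | $\gamma$ | classical |
| Best learner, unlimited labels | $(1-O(\gamma))\gamma^2$ | Thm. 4.2 |
| Best learner, polynomially many labels, **attained by our certificate** | $\gamma^2$ | Thm. 4.1 |
| Best kernel learner with element-wise kernel bounds | $\gamma^3$ | Thm. 4.3(a) |
| SVM with an exact certificate | $\gamma^3$ | Thm. 4.3(b,c) |
| SVM with QPCert | $\gamma^4$ | Thm. 4.3(b,c) |

Our **contributions** are:

**(i)** We determine the minimax certified error under bounded poisoning, and the critical budget with unlimited labels (Sec. 4). The lower bounds hold for all learners, including randomized and computationally unbounded ones.

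**(ii)** We give a closed-form certificate, LogCert, that attains the minimax error (Sec. 3). It takes $O(m^2)$ operations after training. For smooth graph convolutional networks it is also optimal against an adversary who changes only edges.

**(iii)** We show that no better solver can make the existing approach optimal. Both its loss function and its kernel relaxation have to be replaced.

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, and mark poisoned quantities with a tilde. The constants $c,K,\gamma_0>0$ depend only on the architecture, the activation and an exponent $r$ fixed in Sec. 4.

## 2 Preliminaries

A graph is undirected, has self-loops, and has row-normalized adjacency matrix $S$. Its node features $x_j\in\mathbb R^d$ satisfy $\|x_j\|\le1$, and $d$ is arbitrary. A set $V$ of $n$ nodes carries labels $y_i\in\{\pm1\}$. The graph may contain further nodes, which are never labeled or tested. The training set $V_L$ is a uniformly random $m$-subset of $V$, and the test node $t$ is uniform on $V\setminus V_L$.

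**Learning Setup.** We consider networks $M\sigma(NXW_1)W_2$ with the following choices of $(M,N)$:

- $(S,S)$ gives a GCN, or SGC when $\sigma=\mathrm{id}$.
- $(\sum_k\tau_kS^k,\,I)$ gives (A)PPNP, where $\tau$ is a probability vector with $\tau_0<1$.
- $(I,I)$ gives an MLP.

The activation is ReLU or *smooth*. Smooth means that $\sigma(0)=0$, $|\sigma'|\le1$, $\sigma'$ is $1$-Lipschitz, and $\mathbb E\sigma'(Z)\ne0$ for $Z\sim\mathcal N(0,1)$. Examples are the identity and $\tanh$.

At infinite width the network is a linear model $f_i=\langle w,\Phi_i\rangle$ in its tangent features (Jacot et al., 2018), and all our statements concern this model. With $\omega\sim\mathcal N(0,I_d)$, the features are

$$\Phi_i=\sum_jM_{ij}\,\varphi(h_j),\qquad h_j=\sum_lN_{jl}x_l,\qquad \varphi(h)=\tfrac1{\sqrt2}\big(\sigma(\langle\omega,h\rangle),\ \sigma'(\langle\omega,h\rangle)h\big)\in L^2(\omega).$$

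The NTK is $Q_{ij}=\langle\Phi_i,\Phi_j\rangle$, scaled so that $\|\Phi_i\|\le1$. If $\sigma=\mathrm{id}$, then $\varphi$ is a linear isometry and we identify $\varphi(h)$ with $h$. In general, the constant function $w_a=(0,\sqrt2a/\mathbb E\sigma'(Z))$ satisfies

$$\langle w_a,\varphi(x)\rangle=\langle a,x\rangle\ \text{ for }\|x\|=1,\qquad \|w_a\|=c_\sigma\|a\|,\qquad c_\sigma:=\sqrt2/|\mathbb E\sigma'(Z)|.\tag{1}$$

Put $z_i=y_i\Phi_i$. The graph has *margin* $\gamma$ if some $w^*$ with $\|w^*\|\le1$ satisfies $\langle w^*,z_i\rangle\ge\gamma$ for all $i\in V$.

**Perturbation Model.** The adversary knows the graph, all labels, $V_L$ and $t$, and has a budget $0<\delta\le1/4$. It may move every feature vector by $\delta$ in Euclidean norm. It may also change edges, provided that each row of $M$ and $N$ moves by at most $\delta$ in $\ell_1$ norm. For a GCN, this allows inserting or deleting a $\delta/2$ fraction of the edges at every node. The test node may be perturbed too, so backdoors are included. Without edge changes, this is the $\ell_2$ model of Gosch et al. (2025) with no verified nodes.

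**Certified Error.** A *learner* is any, possibly randomized, map from the poisoned graph, the training labels and $t$ to a label. Its *robust error* on a graph is

$$\mathbb E_{V_L,t}\ \sup_{\text{attacks}}\ \Pr[\text{output}\ne y_t].$$

Let $\mathcal E^*(\gamma,\delta,m,n)$ be the infimum over learners of the worst robust error over graphs of margin $\gamma$. The *certified error* of a method is the probability that $t$ is not both correctly classified and certified. It is at least the robust error, so $\mathcal E^*$ limits every sound certificate.

## 3 LogCert: A Closed-Form Certificate

We train with the cross-entropy loss:

$$w=\arg\min_w\ \tfrac12\|w\|^2+C\sum_{i\in V_L}\log\big(1+e^{-\langle w,z_i\rangle}\big).$$

Stationarity gives $w=\sum_{i\in V_L}\alpha_iz_i$, with $\alpha_i=C/(1+e^{y_if_i})$. For numbers $b_i\ge0$, define

$$\rho(b)=\tfrac12\Big(\sum_{i\in V_L}\alpha_i\,b_i^2\,e^{b_i}\Big)^{1/2}.$$

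The following bounds use only the model trained on clean data, and assume nothing about margins.

**Theorem 3.1 (LogCert).** *Let $\tilde f_t$ be the logit after retraining on a poisoned graph, and let $i,j$ range over $V_L\cup\{t\}$.*

*(a) If $\|\tilde\Phi_i-\Phi_i\|\le\varepsilon_i$, then with $b_i=\varepsilon_i\|w\|$,*

$$|\tilde f_t-f_t|\le b_t+(\|\Phi_t\|+\varepsilon_t)\Big(\rho(b)+\sum_{i\in V_L}\alpha_i\varepsilon_i\Big).$$

*(b) If $|\tilde Q_{ij}-Q_{ij}|\le\eta_{ij}$, then with $b_i=\sum_{j\in V_L}\eta_{ij}\alpha_j$,*

$$|\tilde f_t-f_t|\le b_t+\sqrt{Q_{tt}+\eta_{tt}}\ \rho(b).$$

LogCert accepts $t$ when $|f_t|$ exceeds one of these bounds. The number $b_i$ is a test-time bound at node $i$ for a frozen model. These bounds enter the cost of retraining through a weighted *Euclidean* norm. Using the weighted sum $\sum_i\alpha_ib_i$ instead would lose a factor of $\gamma$.

### 3.1 LogCert for GNNs through Their Tangent Features

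**Lemma 3.2 (Feature and kernel bounds).** *Every attack of budget $\delta$ satisfies $|\tilde Q_{ij}-Q_{ij}|\le12\delta$. If $\sigma$ is smooth, it also satisfies $\|\tilde\Phi_i-\Phi_i\|\le5\delta$.*

**Proposition 3.3 (Certified error).** *Let $\delta_0=\gamma^2$ when bound (a) is used with a smooth activation. Let $\delta_0=\gamma^3$ when bound (b) is used with any activation. Set*

$$L=\min\big\{(\delta_0/(300\delta))^2,\ \gamma^{-2}\big\},\qquad C=\frac{e^L}{\gamma^2(m+1)}.$$

*On every graph of margin $\gamma$, LogCert has certified error at most $8/(\gamma^2m)+6e^{-L/4}$.*

The proofs are in Apps. A and B.

## 4 Optimality Results

Fix an integer $r\ge3$.

**The Minimax Certified Error.** Our main theorem shows that no learner improves on LogCert beyond constants, or beyond a logarithm in the case of ReLU.

**Theorem 4.1.** *Let $\gamma\le\gamma_0$, $\gamma^{-2}\le m\le n/2$ and $n\le\gamma^{-r}$.*

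*(a) For every architecture with a smooth activation,*

$$\frac c{\gamma^2m}+c\,e^{-K\gamma^4/\delta^2}\ \le\ \mathcal E^*\ \le\ \frac K{\gamma^2m}+K\,e^{-c\gamma^4/\delta^2}.$$

*(b) For GCN and (A)PPNP with ReLU,*

$$\frac c{\gamma^2m}+c\,e^{-K\gamma^6\log n/\delta^2}\ \le\ \mathcal E^*\ \le\ \frac K{\gamma^2m}+K\,e^{-c\gamma^6/\delta^2}.$$

*The upper bounds hold for the certified error of LogCert. The lower bounds hold even if the adversary changes only features and leaves $t$ untouched. For GCN and SGC, the lower bound in (a) also holds if it changes only edges.*

Thus, for smooth activations, small $\epsilon$ and $m\ge2K/(\gamma^2\epsilon)$, the largest budget compatible with error $\epsilon$ is

$$\delta=\Theta\Big(\gamma^2\big/\sqrt{\log(1/\epsilon)}\Big).$$

The lower bound (App. C) hides a random hyperplane in one scalar attribute of each node. Tilting the hyperplane by order $\gamma$ flips the label of $t$. The other attributes are chosen almost orthogonal, so the tilt moves all remaining nodes far less. An adversary who performs half of the tilt makes the two labelings indistinguishable.

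**Can More Labels Help?** With unlimited labels the error floor disappears below a critical budget, but that budget is still quadratic in the margin.

**Theorem 4.2 (Critical budget).** *Let $\sigma=\mathrm{id}$, and let the adversary change only features.*

*(a) If $\delta\ge\gamma^2$, then $\mathcal E^*\ge1/2$ for all $m<n$.*

*(b) If $\delta<\gamma^2/(1+2\gamma)$, then $\sup_{n>m}\mathcal E^*\to0$ as $m\to\infty$.*

*For every activation and the full adversary, (a) holds when $\delta\ge c_\sigma^2\gamma^2$, and (b) holds when $\delta<\gamma^2/24$.*

The proof is in App. D. The learner in (b) is not efficient and uses very many labels. For ReLU GNNs, Theorem 4.1(b) shows that polynomially many cannot suffice.

**Where Does QPCert Lose?** Consider a deterministic learner that sees the graph only through its kernel matrix. Call a certificate *element-wise* if it encloses the attainable values of each kernel entry in an interval, and accepts $t$ only when the prediction is the same for every positive semidefinite matrix in this box. Both QPCert and Theorem 3.1(b) are element-wise.

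**Theorem 4.3.** *Let $\sigma=\mathrm{id}$, let the adversary change only features, and let $\gamma\le\gamma_0$ and $m<n\le\gamma^{-r}$.*

*(a) Every kernel learner with an element-wise certificate has certified error at least $c\,e^{-K\gamma^6\log n/\delta^2}$ on some graph of margin $\gamma$.*

*(b) Let $m\ge K\gamma^{-4}$, and let the SVM parameter $C$ be any function of the clean training data. On some graph of margin $\gamma$, the SVM has robust error at least $1/5$ when $\delta\ge K\gamma^3\sqrt{\log m}$. On the same graph, QPCert has certified error at least $1/5$ when $\delta\ge K\gamma^4\sqrt{\log m}$. Only labeled nodes need to be untrusted.*

*(c) Let $C=2\gamma^{-2}$. On every graph of margin $\gamma$, the SVM has robust error at most $2/(\gamma^2m)$ when $\delta\le c\gamma^3$. QPCert has certified error at most $2/(\gamma^2m)$ when $\delta\le c\gamma^4$.*

The proof is in App. E. Proposition 3.3 matches part (a) up to the logarithm.

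## 5 Discussion

**How Tight is LogCert?** It is optimal in the worst case over graphs of a given margin. It need not be exact on a particular graph, and our theorems do not say that it beats QPCert on every dataset. We have not optimized constants or run experiments.

**How Scalable is LogCert?** Given the trained model and the kernel or feature bounds, it takes $O(m^2)$ operations once and $O(m)$ operations per test node. No integer program is solved.

**How General Are the Results?** The upper bounds use the architecture only through Lemma 3.2 and $\|\Phi_i\|\le1$. They hold for deeper networks whenever bounds of that form do. They also cover $\ell_p$ budgets, with $\delta$ the Euclidean radius of the $\ell_p$ ball. For $\sigma=\mathrm{id}$ and large $d$, this conversion loses nothing. The instance in App. E.1 is attacked along one fixed direction, which can be rotated onto a longest vector of the ball.

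**On the Perturbation Model.** Theorem 3.1 allows node-dependent bounds, and hence verified nodes. Our lower bounds against all learners assume that every node other than $t$ is untrusted. Our edge budget is relative to the degree, so it is informative for high-degree graphs. Optimal rates with verified nodes, with a global edge budget, and for the ReLU MLP remain open.

## 6 Related Work

**White-Box Poisoning Certificates.** Our starting point is Gosch et al. (2025), who use the SVM description of wide networks by Chen et al. (2021). Sabanayagam et al. (2025) and Mohgaonkar et al. (2026) give exact NTK certificates against label flips. Sosnin et al. (2024, 2026) certify gradient training through relaxations and mixed-integer programs. These works analyze a given learner, whereas we also determine what the best learner can achieve.

**Black-Box Poisoning Certificates.** Smoothing (Weber et al., 2023) and partitioning (Levine and Feizi, 2021) build robust ensembles. Gosch et al. (2026) extend partitioning to graphs with a global budget of label or edge flips, which is incomparable to our budget. Our lower bounds apply to all such ensembles.

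**Limits of Learning under Poisoning.** Gao et al. (2021), Hanneke et al. (2022) and Chornomaz et al. (2025) study targeted attacks that replace a small fraction of the sample arbitrarily. Blum et al. (2021) study insertions of correctly labeled points. They confuse the learner with a reflected copy of the data, an idea we adapt in Theorem 4.2(a). Wang et al. (2021) treat bounded perturbations under an NTK margin, for attacks that do not target a test point.

**Stability of Kernel Methods.** Our upper bounds build on monotonicity and leave-one-out arguments (Jaakkola and Haussler, 1999; Bousquet and Elisseeff, 2002; Zhang, 2003). They use derivative bounds for the logistic loss in the spirit of Bach (2010). Cortes et al. (2010) bound the effect of kernel perturbations on SVMs and ridge regression. Bietti and Mairal (2019) showed that ReLU tangent features are not Lipschitz, which underlies Theorem 4.1(b).

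## 7 Conclusion

For smooth activations, the best certifiable poisoning radius is the square of the margin, and cross-entropy training attains it with a closed-form certificate. Part of the gap between poisoning and test-time guarantees is therefore unavoidable. The further losses caused by the hinge loss and by element-wise bounds can be removed.

## A Derivation of the Feature and Kernel Bounds

The matrices $M,N,\tilde M,\tilde N$ are row-stochastic. Hence $\|h_j\|\le1$, $\|\tilde h_j\|\le1+\delta$ and $\|\tilde h_j-h_j\|\le2\delta$. Also $\|\varphi(h)\|\le\|h\|$.

**Smooth activations.** For $\|h\|\le1$, the two components of $\sqrt2(\varphi(\tilde h)-\varphi(h))$ have $L^2$ norms at most $\|\tilde h-h\|$ and $2\|\tilde h-h\|$. Thus $\|\varphi(\tilde h)-\varphi(h)\|\le2\|\tilde h-h\|$, and

$$\|\tilde\Phi_i-\Phi_i\|\le\sum_j\tilde M_{ij}\|\varphi(\tilde h_j)-\varphi(h_j)\|+\sum_j|\tilde M_{ij}-M_{ij}|\le5\delta.$$

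It follows that $|\tilde Q_{ij}-Q_{ij}|\le5\delta(2+\delta)\le12\delta$.

**ReLU.** Let $\theta$ be the angle between $h$ and $h'$. The arc-cosine formulas (Cho and Saul, 2009) give $\langle\varphi(h),\varphi(h')\rangle=\|h\|\|h'\|\psi(\theta)$, where

$$\psi(\theta)=\frac{\sin\theta+2(\pi-\theta)\cos\theta}{4\pi},\qquad-\psi'(\theta)=\frac{\cos\theta+2(\pi-\theta)\sin\theta}{4\pi}.\tag{2}$$

We have $|\psi|\le1/2$ and $|\psi'|\le0.6$. Off the line through $h'$, the gradient in $h$ has norm $\|h'\|(\psi^2+\psi'^2)^{1/2}\le\|h'\|$. By continuity, the kernel is $\|h'\|$-Lipschitz in $h$.

Changing the $h_j$ therefore changes $Q_{ij}$ by at most $2\delta(2+\delta)$. Changing the two rows of $M$ adds at most $2\delta$. The total is below $12\delta$. ∎

## B Proofs for LogCert

### B.1 Proof of Theorem 3.1

Define a reference vector by $w'=w$ in case (a), and by $w'=\sum_i\alpha_i\tilde z_i$ in case (b). Put

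$$u_i=\langle w,z_i\rangle,\qquad u_i'=\langle w',\tilde z_i\rangle,\qquad\tilde u_i=\langle\tilde w,\tilde z_i\rangle.$$

In both cases $|u_i'-u_i|\le b_i$, including for $i=t$. Let $e=\sum_i\alpha_i\tilde z_i-w'$. Then $\|e\|\le\sum_i\alpha_i\varepsilon_i$ in case (a), and $e=0$ in case (b).

The vector $\Delta=\tilde w-w'$ equals $\sum_i(\tilde\alpha_i-\alpha_i)\tilde z_i+e$. Taking the inner product with $\Delta$ gives

$$\|\Delta\|^2=\sum_{i\in V_L}(\tilde\alpha_i-\alpha_i)(\tilde u_i-u_i')+\langle e,\Delta\rangle.\tag{3}$$

The function $\alpha(u)=C/(1+e^u)$ is decreasing. So the $i$-th summand can be positive only if $\tilde u_i$ lies between $u_i$ and $u_i'$. Since $|\alpha'|\le\alpha$, we have $|\alpha'|\le\alpha_ie^{b_i}$ on that interval. The summand is then at most

$$\alpha_ie^{b_i}\,|u_i-\tilde u_i|\,|\tilde u_i-u_i'|\le\alpha_ie^{b_i}b_i^2/4.$$

Hence $\|\Delta\|^2\le\rho(b)^2+\|e\|\|\Delta\|$, which implies $\|\Delta\|\le\rho(b)+\|e\|$. Finally, $|\tilde f_t-f_t|\le b_t+\|\tilde\Phi_t\|\|\Delta\|$. ∎

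### B.2 Proof of Proposition 3.3

The claim is trivial for $L<1$, so assume $L\ge1$.

**Norms.** Train on any set of at most $m+1$ nodes of $V$. Comparing the objective with its value at $Lw^*/\gamma$ gives $\|w\|^2\le(L^2+2)/\gamma^2$. Moreover, $\gamma\sum_i\alpha_i\le\langle w^*,w\rangle$. Thus

$$\|w\|\le2L/\gamma,\qquad\sum_i\alpha_i\le2L/\gamma^2.\tag{4}$$

**The clean logit.** Condition on $T=V_L\cup\{t\}$, so that $t$ is uniform on $T$. Let $w^T,\alpha^T,u^T$ result from training on all of $T$. By monotonicity of $\alpha(\cdot)$,

$$\|w^T-w\|^2=\sum_{i\ne t}(\alpha_i^T-\alpha_i)(u_i^T-u_i)+\alpha_t^T\langle z_t,w^T-w\rangle\le\alpha_t^T\|w^T-w\|.$$

Therefore

$$y_tf_t\ge u_t^T-\alpha_t^T.\tag{5}$$

If $y_tf_t<L/4$, then $\alpha_t^T>L/4$ or $u_t^T<L/2$. The latter implies $\alpha_t^T\ge Ce^{-L/2}/2$. By (4) and Markov's inequality,

$$\Pr[y_tf_t<L/4]\le\frac8{\gamma^2(m+1)}+4Le^{-L/2}\le\frac8{\gamma^2m}+6e^{-L/4}.$$

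**The certificate.** We use Lemma 3.2, (4), $\delta\le\delta_0/(300\sqrt L)$ and $\gamma\sqrt L\le1$. Whenever $\max_ib_i\le\log2$, (4) gives $\rho(b)\le(\sqrt L/\gamma)\max_ib_i$.

In case (a), $b_i\le\gamma\sqrt L/30$ and $\sum_i\alpha_i\varepsilon_i\le\sqrt L/30$. The bound is at most $1/30+2(L+\sqrt L)/30<L/4$.

In case (b), $b_i\le0.08\,\gamma\sqrt L$. The bound is at most $0.08+0.16L<L/4$.

So $t$ is correct and certified whenever $y_tf_t\ge L/4$. ∎

## C Proof of Theorem 4.1

The upper bounds follow from Proposition 3.3, since $e^{-1/(4\gamma^2)}\le K\gamma^r\le K/(\gamma^2m)$.

We prove the two terms of each lower bound separately. It suffices to bound the average error over a random graph of margin $\gamma$. A graph with only self-loops is called *edgeless*. On it, $M=N=I$ for every architecture.

### C.1 The Term $1/(\gamma^2m)$

This is the classical argument of Ehrenfeucht et al. (1989). Take an edgeless graph with $J=\lfloor(c_\sigma\gamma)^{-2}\rfloor-1$ groups of $\lfloor n/(2m)\rfloor$ nodes, and one further group of all remaining nodes. Give the groups orthonormal feature vectors and independent uniform labels. By (1), the margin is at least $1/(c_\sigma\sqrt{J+1})\ge\gamma$.

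The node $t$ lies in one of the first $J$ groups with probability at least $J/(4m)$. By a union bound, its group then has no labeled node with probability at least $1/2$. The error is thus at least $J/(16m)$.

### C.2 Hiding a Hyperplane

Fix a constant $B\ge1$, and put $g=B\gamma$ and $\Lambda=3\sqrt{\log(16n)}$. Since $n\le\gamma^{-r}$, we may assume $g\Lambda\le1/10$.

**Lemma C.1.** *For every $\varepsilon>0$ there are unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^k$ and a random pair $(v,y)$, with $\|v\|\le1$ and $y\in\{\pm1\}^n$, with the following property. Put*

$$s_i=\langle v,\xi_i\rangle+gy_i.$$

*For each $t$ there is a vector $\tilde s=\tilde s(v,y,t)$ with $\tilde s_t=s_t$, $|\tilde s_i-s_i|\le\varepsilon$ and $|s_i|,|\tilde s_i|\le g\Lambda$. Every rule that guesses $y_t$ from $\tilde s$ and $(y_i)_{i\ne t}$ fails with probability at least*

$$\tfrac18\exp\big(-8r^2B^2-8r^2g^4/\varepsilon^2\big).$$

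*Proof.* Let $\mu=\min\{\gamma,\varepsilon/g\}$. Choose a prime $q\in[r/\mu,2r/\mu]$ and put $k=q^2$, so that $kg^2\ge1$.

Following DeVore (2007), choose $n\le q^{r+1}$ distinct polynomials of degree at most $r$ over $\mathbb F_q$. Let $\xi_i$ be $q^{-1/2}$ times the indicator of the graph of the $i$-th polynomial. Then $|\langle\xi_i,\xi_j\rangle|\le r/q\le\mu$ for $i\ne j$.

Let $\mathbb B$ be the unit ball of $\mathbb R^k$, with volume normalized to one. Put $R=2g\sqrt{\log(16n)}$ and

$$\Omega=\{v\in\mathbb B:\ |\langle v,\xi_i\rangle|\le R\text{ for all }i\}.$$

Each of the $2n$ removed caps lies in a ball of radius $\sqrt{1-R^2}$. Hence

$$\operatorname{vol}(\mathbb B\setminus\Omega)\le2ne^{-kR^2/2}\le\tfrac18e^{-2kg^2}.\tag{6}$$

Draw $v\in\Omega$ and $y$ uniformly and independently. For $i\ne t$, define

$$\tilde s_i=s_i+gy_t\langle\xi_t,\xi_i\rangle.$$

The stated bounds on $s$ and $\tilde s$ follow from $g\mu\le\varepsilon$ and $R+g+g\mu\le g\Lambda$.

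The *twin* of $(v,y)$ is obtained by replacing $v$ with $v'=v+2gy_t\xi_t$ and flipping $y_t$. This map is a volume-preserving involution. Substitution shows that it preserves both $\tilde s$ and $(y_i)_{i\ne t}$. So on the event $v'\in\Omega$, every rule fails with conditional probability $1/2$.

It remains to bound the probability of this event. The unit balls centered at $\pm g\xi_t$ both contain the ellipsoid

$$\Big\{a\xi_t+p:\ p\perp\xi_t,\ \ 4a^2+\frac{\|p\|^2}{1-2g^2}\le1\Big\},$$

because $(|a|+g)^2+\|p\|^2\le2a^2+2g^2+(1-2g^2)(1-4a^2)\le1$. Its volume is $\frac12(1-2g^2)^{(k-1)/2}\ge\frac12e^{-2kg^2}$. Subtracting (6) twice gives $\Pr[v'\in\Omega]\ge\frac14e^{-2kg^2}$.

Finally, $2kg^2\le8r^2g^2/\mu^2\le8r^2B^2+8r^2g^4/\varepsilon^2$. ∎

In each construction below, the graph is a fixed function of $s$, and the attack replaces $s$ by $\tilde s$. Lemma C.1 then applies to every learner. The vectors $e_1,e_2$ are orthonormal and orthogonal to $\mathbb R^k$.

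### C.3 Smooth Activations, Feature Attack

Take the edgeless graph with unit feature vectors

$$x_i=\big(s_ie_1+\sqrt{1-s_i^2}\,e_2+\xi_i\big)/\sqrt2.$$

By (1), $\langle w_{e_1-v},\Phi_i\rangle=gy_i/\sqrt2$ and $\|w_{e_1-v}\|\le\sqrt2c_\sigma$. So $B=2c_\sigma$ gives margin $\gamma$. The map $s_i\mapsto x_i$ is $1$-Lipschitz for $|s_i|\le1/10$. Lemma C.1 with $\varepsilon=\delta$ gives error at least $ce^{-K\gamma^4/\delta^2}$.

### C.4 Smooth GCN and SGC, Edge Attack

By monotonicity in $\delta$, assume $\delta\le\gamma^2$. Let $D=\lceil2/\delta\rceil$. Give each $i\in V$ the feature $0$ and three private cliques of size $D$, with features $e_1$, $-e_1$ and $\xi_i$. Put $a_i=\lfloor D(1+s_i)/2\rfloor$. Join $i$ to the first $a_i$ nodes of the first clique, the first $D-a_i$ nodes of the second, and all of the third.

Every clique node satisfies $\|h_j-x_j\|\le1/D$. By (1) and App. A,

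$$\langle w_{e_1-v},\Phi_i\rangle=\frac{(2a_i-D)-D\langle v,\xi_i\rangle}{2D}+O(1/D)=\frac{gy_i}2+O(\gamma^2).$$

So $B=4c_\sigma$ gives margin $\gamma$.

Take $\varepsilon=\delta$. The attack changes $a_i$ by at most $D\delta/2+1$. Row $i$ of $S$ therefore moves by at most $\delta/2+1/D\le\delta$. The row of a clique node moves by at most $2/(D+1)\le\delta$. No feature changes, and Lemma C.1 gives the same bound as in C.3.

### C.5 ReLU

Write $e(\theta)=\cos\theta\,e_1+\sin\theta\,e_2$. We first arrange that

$$\Phi_i=\lambda\varphi(e(\theta_i))+\lambda'\varphi(\xi_i),$$

with constants $\lambda,\lambda'>0$ and node features that are $1$-Lipschitz in $\theta_i$.

- For (A)PPNP, give $i$ the feature $e(\theta_i)$ and one private neighbor with feature $\xi_i$. Then $\lambda=(1+\tau_0)/2$ and $\lambda'=(1-\tau_0)/2$.
- For a GCN, use a private path $i,i',i''$ with features $e(\theta_i)/2$, $0$ and $(\xi_i-e(\theta_i))/2$. Then $h_i=e(\theta_i)/4$ and $h_{i'}=\xi_i/6$. Since $\varphi$ is positively homogeneous, $\lambda=1/8$ and $\lambda'=1/12$.

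Let $\theta_0=(2\pi g\Lambda)^2\le\pi/4$, and define

$$\bar w=\frac{\varphi(e(\theta_0))-\varphi(e(-\theta_0))}{\sqrt{\theta_0}}.$$

By (2), $\|\bar w\|^2=2(\psi(0)-\psi(2\theta_0))/\theta_0\le4$ and $\langle\bar w,\varphi(\xi_i)\rangle=0$. For $|\theta|\le\theta_0$, put

$$F(\theta)=\langle\bar w,\varphi(e(\theta))\rangle=\frac{\psi(\theta_0-\theta)-\psi(\theta_0+\theta)}{\sqrt{\theta_0}}.$$

On $[0,\pi/2]$ we have $-\psi'\ge1/(4\pi)$, so $F'\ge1/(2\pi\sqrt{\theta_0})$. Since $F(0)=0$, the inverse $F^{-1}$ is defined on $[-g\Lambda,g\Lambda]$ and is $4\pi^2g\Lambda$-Lipschitz there.

Set $\theta_i=F^{-1}(s_i)$. Then

$$\langle\bar w/\lambda-w_v/\lambda',\ \Phi_i\rangle=s_i-\langle v,\xi_i\rangle=gy_i,$$

so $B=2/\lambda+c_\sigma/\lambda'$ gives margin $\gamma$. Lemma C.1 with $\varepsilon=\delta/(4\pi^2g\Lambda)$ gives error at least $ce^{-K\gamma^6\log n/\delta^2}$. ∎

## D Proof of Theorem 4.2

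### D.1 Above the Critical Budget

Let $w^*,\xi_1,\dots,\xi_n$ be the columns of a Haar-random orthogonal matrix $U$ of order $n+1$, and let $y$ be uniform. Take the edgeless graph with

$$x_i=y_i\big(\gamma w^*+\sqrt{1-\gamma^2}\,\xi_i\big).$$

It has margin $\gamma$, and $|\langle x_i,x_t\rangle|=\gamma^2$ for $i\ne t$. The adversary projects every $x_i$ with $i\ne t$ onto $x_t^\perp$, at cost $\gamma^2$.

Now replace $U$ by $(I-2x_tx_t^\top)U$ and flip $y_t$. This preserves $x_t$, all the projections, and all other labels. It also preserves the distribution: $U^\top x_t$ is a fixed vector up to sign, so $U$ is multiplied on the right by a fixed reflection. Every learner therefore errs with probability $1/2$.

For other activations, replace $\gamma$ by $c_\sigma\gamma$ and use (1). ∎

### D.2 Below the Critical Budget

We combine reduced convex hulls (Bennett and Bredensteiner, 2000) with a spectral regularity argument in the style of Szegedy (2011).

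Let $T=V_L\cup\{t\}$. For $0<\nu<1$, define

$$H_\nu=\Big\{\sum_{i\in T}c_iz_i:\ \ \sum_ic_i=1,\ \ 0\le c_i\le\frac1{\nu(m+1)}\Big\}.$$

Let $p_\nu$ be its point of minimum norm. Then $\|p_\nu\|\ge\gamma$, and $\langle p_\nu,h\rangle\ge\|p_\nu\|^2$ for all $h\in H_\nu$.

Fix a small $\beta>0$. Call $i\in T$ *regular at scale $\nu$* if both of the following hold:

- **(R1)** $\langle p_\nu,z_i\rangle\ge\|p_\nu\|^2$.
- **(R2)** Some $h\in H_\nu$ satisfies $\|z_i-h\|\le1+4\beta$ and $|\langle q,z_i-h\rangle|\le5\beta$ for all $q\in H_\nu$.

Put $J=\lceil\beta^{-3}\rceil$ and $\lambda_1=1$, and define

$$\nu_j=\beta(\beta/3)^{1/\lambda_j},\qquad\lambda_{j+1}=\beta^2\nu_j.$$

Call $i$ *typical* if it is regular at more than half of the scales $\nu_1,\dots,\nu_J$.

**Lemma D.1.** *All but a $6\beta$ fraction of $T$ is typical.*

*Proof.* Fix $j$. Condition (R1) fails for less than a $\nu_j$ fraction of the indices. Otherwise their mean would be a point $h\in H_{\nu_j}$ with $\langle p_{\nu_j},h\rangle<\|p_{\nu_j}\|^2$.

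The operator $\Sigma=(m+1)^{-1}\sum_iz_i\otimes z_i$ has trace at most one. Split each vector into *high*, *middle* and *low* parts, corresponding to eigenvalues in $[\lambda_j,1]$, $[\lambda_{j+1},\lambda_j)$ and $[0,\lambda_{j+1})$. Let $E_j$ be the trace of $\Sigma$ on the middle space. Then $\sum_jE_j\le1$.

Every $q\in H_{\nu_j}$ has low part of norm at most $\beta$. Indeed, for a unit vector $e$ in the low space, Jensen's inequality gives $\langle e,q\rangle^2\le\langle e,\Sigma e\rangle/\nu_j\le\beta^2$.

The high space has dimension at most $1/\lambda_j$. Partition its unit ball into at most $(3/\beta)^{1/\lambda_j}$ cells of diameter at most $2\beta$, and group the indices by the cell of their high part. Groups of size below $\nu_j(m+1)$ contain at most a $\beta$ fraction of $T$. The mean of every other group lies in $H_{\nu_j}$.

Let $h$ be the mean of the group of $i$. Within each group, the variance is at most the second moment. So the middle part of $z_i-h$ has mean squared norm at most $E_j$, and its norm exceeds $\beta$ for at most an $E_j/\beta^2$ fraction of the indices.

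For all remaining indices, $\|z_i-h-z_i^{\rm low}\|\le2\beta+\beta+\beta$. Together with $|\langle q,z_i^{\rm low}\rangle|\le\beta$, this gives (R2).

The irregular fraction at scale $\nu_j$ is thus at most $2\beta+E_j/\beta^2$. Its average over $j$ is at most $3\beta$, and Markov's inequality finishes the proof. ∎

**The learner.** An *explanation* is a labeled graph of margin $\gamma$ that agrees with the training labels, can be perturbed into the observed graph, and makes $t$ typical. The learner outputs the label of $t$ in an explanation, and $+1$ if there is none. By Lemma D.1, the true graph is an explanation under every attack with probability at least $1-6\beta$. It remains to show that, for small $\beta$ and large $m$, all explanations agree on $y_t$.

Suppose that $(z_i)$ and $(z_i')$ come from explanations that disagree. There is a scale $\nu_j$ at which $t$ is regular in both. At this scale, let $p=\sum_ic_iz_i$ be the minimum-norm point of the first. Let $h'=\sum_ic_i'z_i'$ witness (R2) for $t$ in the second. Put $q=\sum_ic_iz_i'$ and $h=\sum_ic_i'z_i$. Then

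$$2\|p\|^2\le\langle p,h+z_t\rangle,\qquad\langle q,h'-z_t'\rangle\le5\beta.\tag{7}$$

The weights $c_t,c_t'$ are at most $1/(\nu_J(m+1))$. This is $o(1)$ as $m\to\infty$, uniformly over graphs.

*General case.* By Lemma 3.2, the two kernels differ by at most $24\delta$ in each entry. On $T$, the labels differ only at $t$. Hence

$$\langle p,h+z_t\rangle\le\langle q,h'-z_t'\rangle+48\delta+o(1).$$

With (7), this gives $2\gamma^2\le5\beta+48\delta+o(1)$. If $\delta<\gamma^2/24$, this is impossible for small $\beta$ and large $m$.

*Identity activation and feature attacks.* Now $\|\Phi_i-\Phi_i'\|\le2\delta$. So $\|p-q\|$, $\|h-h'\|$ and $\|z_t+z_t'\|$ are each at most $2\delta+o(1)$. By (7) and (R2),

$$2\|p\|^2\le\langle p,h'-z_t'\rangle+4\delta\|p\|+o(1)\le5\beta+2\delta(1+4\beta)+4\delta\|p\|+o(1).$$

Since $\|p\|\ge\gamma>\delta$, it follows that $\gamma^2\le\delta(1+2\gamma)+O(\beta)+o(1)$. This is again impossible for small $\beta$ and large $m$.

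In both cases the robust error is eventually at most $6\beta$, and $\beta$ can be arbitrarily small. ∎

## E Proof of Theorem 4.3

Consider an edgeless graph with all $\|x_i\|\ge1/2$. Moving $x_i$ by $\pm\delta x_j/\|x_j\|$ shows that

$$\text{every valid interval for }\tilde Q_{ij}\text{ contains }[Q_{ij}-\delta/2,\ Q_{ij}+\delta/2]\text{ if }i\text{ is untrusted}.\tag{8}$$

### E.1 Element-wise Certificates

Apply Lemma C.1 with $B=2$ to the edgeless graph with $x_i=(s_ie_1+\xi_i)/\sqrt2$. The vector $(e_1-v)/\sqrt2$ shows that it has margin $\gamma$.

Its kernel is $Q_{ij}=(s_is_j+\langle\xi_i,\xi_j\rangle)/2$. Replacing $s$ by $\tilde s$ gives a positive semidefinite matrix whose entries differ from these by at most $g\Lambda\varepsilon$. For $\varepsilon=\delta/(2g\Lambda)$, it lies in the box by (8). By Lemma C.1, the learner errs on this matrix with probability at least $ce^{-K\gamma^6\log n/\delta^2}$. Whenever it does, $t$ cannot be both correct and certified. ∎

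### E.2 The Lower Bounds for the SVM and QPCert

The SVM maximizes $\sum_i\alpha_i-\frac12\|w\|^2$ over $\alpha\in[0,C]^m$, where $w=\sum_i\alpha_iz_i$. With $u_i=\langle w,z_i\rangle$, optimality is equivalent to

$$\alpha_i>0\Rightarrow u_i\le1,\qquad\alpha_i<C\Rightarrow u_i\ge1.\tag{9}$$

QPCert (Gosch et al., 2025, Theorem 3.3) minimizes the signed test logit subject to (9), with each kernel entry free in its interval. It accepts $t$ if the minimum is positive.

**The instance.** Let $k=\lfloor(480\gamma^2)^{-2}\rfloor$. Draw the nodes of an edgeless graph independently, with uniform labels and $x_i=y_iz_i$:

- With probability $3/4$, the node has *type $+$* and $z_i=\gamma e_1+\frac12e_2+\frac12\xi_i$, where $\xi_i$ is uniform on $\{\pm k^{-1/2}\}^k$.
- Otherwise it has *type $-$* and $z_i=\gamma e_1-\frac12e_2$. We then put $\xi_i=0$.

The margin is $\gamma$, and $1/2\le\|x_i\|\le1$. Let $m_\pm$ count the labeled nodes of each type. We claim that, with probability at least $0.9$, both $m_+\ge2m_-$ and the following property hold.

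**(Z)** For every $a\in\mathbb R^k$ with $\|a\|\le1/(12\sqrt k)$, there are weights $p_i\in[0,4/(3m_+)]$ on the labeled nodes of type $+$ with $\sum_ip_i=1$ and $\sum_ip_i\xi_i=a$.

The bound $m_+\ge2m_-$ follows from Hoeffding's inequality. For (Z), put $\zeta_i=(1,\sqrt k\,\xi_i)$. Khintchine's inequality gives $\mathbb E|\langle e,\zeta_i\rangle|\ge1/\sqrt3$ for every unit vector $e$. By symmetrization and contraction,

$$\mathbb E\sup_{\|e\|\le1}\Big(\mathbb E|\langle e,\zeta\rangle|-\frac1{m_+}\sum_i|\langle e,\zeta_i\rangle|\Big)\le2\sqrt{\frac{k+1}{m_+}}.$$

The mean $\bar\xi$ of these nodes satisfies $\mathbb E\|\sqrt k\,\bar\xi\|^2=k/m_+$. Since $m\ge K\gamma^{-4}$, Markov's inequality shows that, with probability at least $0.95$, we have $\|\sqrt k\,\bar\xi\|\le1/12$ and $m_+^{-1}\sum_i|\langle e,\zeta_i\rangle|\ge1/2$ for all unit $e$.

The convex set $\{m_+^{-1}\sum_i\beta_i\zeta_i:|\beta_i|\le1/3\}$ then has support function at least $1/6$ on the unit sphere. So it contains $(0,\sqrt k(a-\bar\xi))$, and $p_i=(1+\beta_i)/m_+$ proves (Z).

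Condition on such training data, which also fixes $C$.

**Case 1: $Cm_-<1/(5\gamma^2)$.** We show that type $-$ is misclassified without any attack. Let $A_\pm$ be the total dual weight of each type, and $A=A_++A_-$. Nodes of type $-$ have margin $\gamma^2A-(A_+-A_-)/4$.

Suppose that this is nonnegative. Then $A_+\le\frac32A_-\le\frac34Cm_+$. By (Z) with $a=0$, the weight $A_+$ can be feasibly redistributed to cancel the $\mathbb R^k$ component of $w$. This preserves its other components and $\sum_i\alpha_i$. By optimality, that component is already zero.

Every node of type $+$ therefore has margin

$$\gamma^2A+(A_+-A_-)/4\le2\gamma^2A\le5\gamma^2Cm_-<1.$$

By (9), $A_+=Cm_+$, a contradiction. So the conditional error is at least $1/4$.

**Case 2: $Cm_-\ge1/(5\gamma^2)$.** Now define

$$A_-=\min\Big\{Cm_-,\frac1{2\gamma^2}\Big\},\qquad A_+=A_-+\frac{1-2\gamma^2A_-}{1/4+\gamma^2},\qquad A=A_++A_-.$$

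Then $A_-\le A_+\le A_-+4\le\frac34Cm_+$. Put $w_1=\sqrt{\gamma^2A^2-16}=\Theta(1/\gamma)$.

Let $t$ have type $+$. For each labeled node, the adversary replaces the first coordinate $\gamma$ of $z_i$ by

$$\big(\gamma^2A+2\langle\xi_t,\xi_i\rangle\big)/w_1.$$

We claim that the retrained SVM is

$$\tilde w=w_1e_1+\tfrac12(A_+-A_-)e_2-4\xi_t.$$

Give type $-$ the dual weights $A_-/m_-$. Give type $+$ the weights $A_+p_i$, using (Z) with $a=-8\xi_t/A_+$, whose norm is at most $40\gamma^2\le1/(12\sqrt k)$. All weights lie in $[0,C]$.

The $e_2$ and $\mathbb R^k$ components of $\sum_i\tilde\alpha_i\tilde z_i$ agree with $\tilde w$. Its $e_1$ component is $(\gamma^2A^2-16)/w_1=w_1$. Labeled nodes of type $+$ have margin $\gamma^2A+(A_+-A_-)/4=1$. Those of type $-$ have margin $1-(A_+-A_-)/2\le1$, with equality unless their weights equal $C$. So (9) holds, which proves the claim.

The test node is misclassified, since

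$$\langle\tilde w,z_t\rangle=\gamma w_1+(A_+-A_-)/4-2\le-1.$$

By Hoeffding's inequality, $\max_{i\in V_L}|\langle\xi_t,\xi_i\rangle|\le\sqrt{2\log(4m)/k}$ with probability at least $1/2$ over $\xi_t$. Also $\gamma^2A/w_1=\gamma+O(\gamma^3)$. So, with conditional probability at least $3/8$, the attack succeeds at cost $O(\gamma^3\sqrt{\log m})$.

The attack changes only a coordinate of size $O(\gamma)$. Each kernel entry therefore moves by $O(\gamma^4\sqrt{\log m})$. By (8), the poisoned kernel lies in QPCert's box once $\delta\ge K\gamma^4\sqrt{\log m}$.

In both cases, one event witnesses both failures. Its total probability is at least $0.9/4>1/5$, and averaging gives a fixed graph. ∎

### E.3 The Matching Upper Bounds

Put $A=\sum_i\alpha_i$. By the margin and (9), $\gamma^2A^2\le\|w\|^2\le A$. Hence $A\le\gamma^{-2}<C$ and $\|w\|\le1/\gamma$, and all training margins are at least one.

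Any two pairs satisfying (9) obey $(\tilde\alpha_i-\alpha_i)(\tilde u_i-u_i)\le0$. So (5) holds for the SVM too. It gives $y_tf_t\ge1/2$, except with probability at most $2/(\gamma^2m)$.

**QPCert.** For $\sigma=\mathrm{id}$, its intervals lie within $\eta=3\delta$ of the clean entries. Assume $\eta\le\gamma^2/2$. Take a feasible point of the MILP, with weights $\tilde\alpha_i$ of total $\tilde A$ and margins $\tilde u_i$. Put $\hat w=\sum_i\tilde\alpha_iz_i$, so that $|\tilde u_i-\langle\hat w,z_i\rangle|\le\eta\tilde A$. Then

$$\gamma^2\tilde A^2\le\|\hat w\|^2\le\tilde A(1+\eta\tilde A),$$

which gives $\tilde A\le2/\gamma^2$. By monotonicity,

$$\|\hat w-w\|^2=\sum_i(\tilde\alpha_i-\alpha_i)\big(\langle\hat w,z_i\rangle-u_i\big)\le(A+\tilde A)\eta\tilde A\le18\delta/\gamma^4.$$

If $y_tf_t\ge1/2$, the MILP objective is at least $1/2-\|\hat w-w\|-\eta\tilde A$. This is positive for $\delta\le c\gamma^4$.

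**True attacks.** A true attack is feasible for the MILP, so again $\tilde A\le2/\gamma^2$. Identity (3) with $w'=w$, together with monotonicity, gives

$$\|\Delta\|^2\le(A+\tilde A)\delta\|w\|+A\delta\|\Delta\|.$$

Thus $\|\Delta\|\le\sqrt{3\delta/\gamma^3}+\delta/\gamma^2$. The logit moves by at most $\delta/\gamma+2\|\Delta\|$, which is below $1/2$ for $\delta\le c\gamma^3$. ∎
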